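# A Bicriteria Approximation Scheme for Biclustering beyond the Checkerboard

Claude

*Autonomous unpublished manuscript*

**Abstract.** In its general form, biclustering asks for a partition of an $N\times M$ matrix into $K$ nearly constant submatrices, which need not form a checkerboard. For every fixed $\varepsilon>0$ we give a randomized polynomial-time algorithm whose cost is at most $1+\varepsilon$ times the optimum for $K$ submatrices, and which uses $K^{O(\log^2(K\log NM))}$ submatrices. The guarantee holds under $L_2$-norm for real valued matrices and under $L_1$-norm for 0–1 valued matrices. As a special case, given the matrix of a total Boolean function with deterministic communication complexity $D$, a protocol with $O(D^3)$ bits can be found in randomized polynomial time.

## 1 Introduction

A biclustering describes a data matrix by a small number of nearly constant submatrices, called biclusters. The known approximation guarantees mostly concern *checkerboards*, in which one partition of the rows is crossed with one partition of the columns. Puolamäki, Hanhijärvi and Garriga [1] showed that the two partitions can be computed separately. With optimal one-way clusterings, this loses a factor of at most $1+\sqrt2$ under $L_1$-norm for 0–1 matrices, and at most $2$ under $L_2$-norm.

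The problem was originally posed more broadly. Hartigan's direct clustering [2] repeatedly splits a bicluster by rows or by columns, so different groups of rows may group the columns differently. More generally, one may allow any partition of the matrix into submatrices (see [3] for a survey of these structures). We call such a partition a *tiling*, and a *tree tiling* if it is obtained by successive splits.

Every tiling with $K$ biclusters is refined by a $2^K\times2^K$ checkerboard, so the scheme of [1] gives a constant ratio with $4^K$ biclusters. For checkerboards, exponential growth is unavoidable. Take the matrix with $K/2$ rows whose columns are all the 0–1 vectors. Separating the 0's from the 1's in each row gives $K$ constant biclusters, while a checkerboard of cost zero needs $2^{K/2}$ column clusters.

We show that a quasi-polynomial number of biclusters suffices for a polynomial-time algorithm, and that the ratio can then be $1+\varepsilon$. The algorithm returns a tree tiling with $K^{O(\log^2(K\log NM))}$ biclusters and competes with every tiling of size $K$, in both settings of [1]. Quasi-polynomial growth is necessary for tree tilings, whatever the ratio and the running time (Section 3.6).

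The result has consequences even when the optimal cost is zero. A tree tiling of a 0–1 matrix into constant biclusters is a deterministic communication protocol. We therefore obtain a randomized polynomial-time approximation of communication complexity up to a cube. An approximation up to some fixed power would follow from the log-rank conjecture [4]. Ours is unconditional.

Our approach is to cluster the rows and the columns separately, and to repeat this inside every resulting bicluster. Consider an unknown good tiling and a random entry of the matrix. There are only $\log_2K$ bits to learn about which tile contains the entry. We approximate the current errors by a weighted sum of biclusters, and let each row and each column name a random one of these biclusters that contains it. Roughly, these names reveal a constant amount of information about the tile whenever the unknown tiling can still improve the fit. This amount does not shrink as the errors become sparse, which makes a relative error guarantee possible.

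### 1.1 Related work

Constant ratios for checkerboards were also obtained in [5] and extended to tensors in [6]. For the related problem of low-rank binary approximation there are approximation schemes with running time at least exponential in the rank [7, 8]. We know of no earlier polynomial-time algorithm for tilings that achieves a finite ratio with $2^{K^{o(1)}}$ biclusters, even on 0–1 matrices of optimal cost zero.

The complexity of computing the communication complexity $D$ was raised by Yao [9]. Exact computation is NP-hard [10], and approximation within a small constant factor is hard under cryptographic assumptions [11]. The rank $r$ gives the efficiently computable bounds $\log_2r\le D\le O(\sqrt r)$ [12], which are exponentially far apart. Aho, Ullman and Yannakakis [13] construct a protocol with $O(\log^2K)$ bits from a tiling with $K$ constant biclusters, but they need the tiling to be given.

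We use several known ideas. Lemma 4 is a greedy decomposition in the manner of Frieze and Kannan [14], combined with exhaustive sampling [15]. Lemma 6 combines the subset selection of [16] with nearest-codeword approximation as in [17]. Lemma 7 adapts the rank recursion of Nisan and Wigderson [18] and a cleaning step of Gavinsky and Lovett [19]. Measuring progress by information is familiar from protocol compression, for example [20], where a good protocol is known in advance. The main new ingredient is Lemma 3, which makes progress against a tiling that the algorithm never sees.

## 2 Definitions

Let $X$ be an $N\times M$ matrix, whose real entries are given as rational numbers. A *bicluster* is a set of positions $B=R\times C$, where $R$ and $C$ are arbitrary sets of rows and columns. We write $|B|$ for its number of entries and $\operatorname{mean}_B$ for an average over it. Its dissimilarities are
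$$
\mathcal V_1(B)=\min_c\sum_B|X-c|,\qquad \mathcal V_2(B)=\sum_B(X-\operatorname{mean}_BX)^2 .
$$
We abbreviate $\mathcal V=\mathcal V_2$.

A *tiling* $\mathcal T$ is a partition of all positions into biclusters. Its cost is $L_p(\mathcal T)=\sum_{T\in\mathcal T}\mathcal V_p(T)$, and $L_p^*$ is the least cost of a tiling with at most $K$ biclusters. Refining a tiling never increases its cost. A *tree tiling* is obtained from the whole matrix by repeatedly dividing the rows or the columns of one bicluster into two sets. We do not require that the biclusters can all be displayed contiguously.

We may assume $4\le K\le NM$ and that $\varepsilon\in(0,\frac12]$ is rational. Put
$$
\ell=\log_2K+\log_2\log_2(NM),\qquad b=1/\log_2K,\qquad \beta=\varepsilon/4000 .
$$
Constants in $O(\cdot)$ may depend on $\varepsilon$. "With high probability" means that the failure probability can be made smaller than any prescribed inverse polynomial in $NM$. We write $t_+=\max(t,0)$.

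The scheme is as follows. Its three steps are specified in Sections 3.3, 3.4 and 3.2, respectively.

> **Input:** matrix $X$, number of biclusters $K$
>
> 1. Compute a coarse tree tiling, with approximation ratio $2^{O(\ell)}$.
> 2. In each bicluster, group the rows and the columns by their squared errors.
> 3. Repeat $O(\ell\log K)$ times: replace every bicluster $B$ by the checkerboard $\operatorname{split}(B)$.
>
> **Output:** the resulting tree tiling

For the analysis, fix any tiling $\mathcal T$ with at most $K$ biclusters, which we call *tiles*. A bicluster $B$ is *settled* if
$$
\mathcal V(B)-\sum_{T\in\mathcal T}\mathcal V(B\cap T)
=\sum_{T\in\mathcal T}|B\cap T|\,(\operatorname{mean}_{B\cap T}X-\operatorname{mean}_BX)^2
\le\varepsilon\,\mathcal V(B). \tag{1}
$$
Empty intersections are omitted throughout. The *potential* of $B$ is
$$
\Phi(B)=\mathcal V(B)^b\sum_{T\in\mathcal T}|B\cap T|^{1-b}.
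$$
Since $K^b=2$, concavity gives
$$
\mathcal V(B)^b|B|^{1-b}\le\Phi(B)\le2\,\mathcal V(B)^b|B|^{1-b}. \tag{2}
$$

## 3 Approximation ratio

**Theorem 1.** *For every fixed $\varepsilon>0$ there is a randomized polynomial-time algorithm that, given $X$ and $K\ge2$, returns a tree tiling $\mathcal P$ with at most $K^{O(\ell^2)}$ biclusters. With probability at least $2/3$,*
$$
L_p(\mathcal P)\le(1+\varepsilon)L_p^*,
$$
*where either $p=2$ and $X$ is real valued, or $p=1$ and $X\in\{0,1\}^{N\times M}$.*

For a 0–1 matrix, let $\chi(X)$ be the least number of biclusters in a tiling of cost zero, and let $D(X)$ be its deterministic communication complexity. Recall that $\log_2\chi(X)\le D(X)$.

**Corollary 2.** *There is a randomized algorithm that, given a nonconstant 0–1 matrix $X$, runs in time polynomial in $NM$ and returns a deterministic protocol computing $X$ exactly. With probability at least $2/3$, the protocol uses $O(\log^3\chi(X))$ bits, and hence $O(D(X)^3)$ bits.*

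Both statements rest on the following lemma about one round of row and column clustering.

**Lemma 3.** *There is a randomized procedure $\operatorname{split}(B)$, independent of $\mathcal T$, that runs in time $2^{O(\log^2K)}$ times a polynomial and partitions the rows and the columns of $B$ into $O(K^2)$ clusters each. If $B$ is not settled, the resulting biclusters $B'$ satisfy*
$$
\mathbb E\sum_{B'}\Phi(B')\le(1-\gamma)\Phi(B),\qquad \gamma=b\beta^4/64 .
$$

Sections 3.1 and 3.2 prove Lemma 3, and Section 3.3 uses it to build the coarse tiling. Sections 3.4 and 3.5 prove Theorem 1 for the two norms. Section 3.6 proves Corollary 2.

### 3.1 Decomposing a 0–1 matrix

Fix a bicluster $B$. Call a bicluster inside $B$ *large* if it contains at least a fraction $\rho=\beta/K$ of the rows of $B$ and at least a fraction $\rho$ of its columns.

**Lemma 4.** *Let $W$ be a 0–1 matrix on $B$. In time $2^{O(\log^2K)}$ times a polynomial, one can compute a decomposition*
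$$
W=\frac\beta8\sum_{i=1}^n\pm\mathbf 1_{R_i\times C_i}+G+H,\qquad n=O(K^2\operatorname{mean}_BW),
$$
*with the following properties.*

*(a) For every row $x$, the sum $\sum_{i:\,x\in R_i}|C_i|$ is at most $64/\beta^2$ times the number of 1's in that row. The symmetric statement holds for columns.*

*(b) $\operatorname{mean}_B|H|\le\beta\operatorname{mean}_BW$.*

*(c) With high probability, $|\operatorname{mean}_TG|<\beta$ for every large $T$.*

*Proof.* Start with $G=W$ and $H=0$. We maintain $|G|\le1/\beta$, so the entries of $G/\beta$ have absolute value at most $h=\beta^{-2}$.

*Search.* Suppose that $G/\beta$ has mean at least $1$ on a large bicluster $A\times A'$. Draw $t$ rows of $B$ independently and uniformly. Let $C$ consist of the columns in which the average of $G/\beta$ over the drawn rows is at least $13/16$. Let $R$ consist of the rows in which the mean of $G/\beta$ over $C$ is at least $1/2$.

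With probability at least $\rho^t$, all drawn rows lie in $A$. Condition on this event. Let $f(y)$ be the mean of $G/\beta$ over $A$ in column $y$, and call $y$ misestimated if its sample average differs from $f(y)$ by more than $1/16$. By the inequalities of Hoeffding and Markov, some $t=O(\log K)$ ensures that, with probability at least $1/2$, the fraction of misestimated columns is at most $\rho/(256h^2)$.

At least a fraction $1/(8h)$ of $A'$ has $f\ge7/8$. Hence $C$ contains at least a fraction $\rho/(16h)$ of all columns, and at most a fraction $1/(16h)$ of $C$ is misestimated. The other columns of $C$ have $f\ge3/4$, so the mean over $A\times C$ is at least $5/8$. It follows that $R$ contains at least a fraction $1/(8h)$ of $A$. Thus, with probability $2^{-O(\log^2K)}$,
$$
\operatorname{mean}_{R\times C}G\ge\beta/2,\qquad |R\times C|\ge\sigma|B|,\qquad\text{where }\sigma=\frac{\rho^2}{128h^2}. \tag{3}
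$$
Condition (3) can be checked. We repeat the search $2^{O(\log^2K)}\log(NM)$ times, for both $G$ and $-G$, and stop if it never succeeds.

*Update.* Suppose that (3) holds, the case of $-G$ being symmetric. While some row or column of $R\times C$ has mean below $\beta/8$ within $R\times C$, delete it. Each deletion increases $\sum_{R\times C}(G-\beta/8)$, so this sum remains at least $3\beta\sigma|B|/8$. Add the remaining bicluster $R_i\times C_i$ to the decomposition and subtract $\beta/8$ from $G$ on it. Then truncate $G$ to $[-1/\beta,1/\beta]$ and move the excess to $H$.

The subtraction lowers the sum of $G^2$ by at least $\beta^2|C_i|/64$ in each row of $R_i$, and similarly for columns. Truncation increases no square. Initially $G^2=W$, which gives (a). Truncating an entry by an amount $u$ lowers its square by at least $2u/\beta$, which gives (b).

Each update lowers $\sum_BG^2$ by at least
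$$
\frac\beta4\sum_{R_i\times C_i}(G-\beta/16)\ge\frac{3\beta^2\sigma|B|}{32},
$$
which bounds $n$. A union bound over the at most $n+1$ searches gives (c). ∎

### 3.2 Clustering the rows and columns

We first define $\operatorname{split}(B)$. If $\mathcal V(B)=0$, it does nothing. Otherwise let $Z$ be $X$ on $B$, shifted and scaled so that $\operatorname{mean}_BZ=0$ and $\operatorname{mean}_BZ^2=1$. A row or column is *heavy* if the mean of $Z^2$ over it exceeds $2$. Let $Z'$ be $Z$ with the heavy rows and columns set to zero.

The binary expansions of the positive and negative parts of $Z'$ give
$$
Z'=\sum_w\pm a_wW_w,\qquad \sum_wa_w^2W_w\le Z'^2\ \text{ entrywise}. \tag{4}
$$
Here each $W_w$ is a 0–1 matrix, and every integer power of two occurs as $a_w$ for two indices $w$, one for each sign.

Apply Lemma 4 to the $O(\log NM)$ nonzero matrices $W_w$ with $a_w\ge\beta$. Collect all the resulting biclusters $R_i\times C_i$ in one list. By (4) it has $O(K^2)$ members. Write $a_i$ for the coefficient $a_w$ from which member $i$ arose. Let $\mu_i$ and $\nu_i$ be the fractions of the rows and columns of $B$ that lie in $R_i$ and $C_i$.

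Every row and column now chooses a label, independently of the others.

- Heavy rows and columns choose the label "heavy".
- Any other row $x$ chooses each $i$ with $x\in R_i$ with probability $\beta^2a_i^2\nu_i/128$.
- Any other column $y$ chooses each $i$ with $y\in C_i$ with probability $\beta^2a_i^2\mu_i/128$.

By Lemma 4(a) and (4), these probabilities sum to at most $1$. The remaining probability goes to the label $0$. Rows with equal labels form a row cluster, and likewise for columns.

*Proof of Lemma 3.* Restrict the tiles to $B$ and put $q_T=|T|/|B|$. Condition on the list of biclusters. Consider the pair of labels received by a random entry of $B$, and denote its distribution by

- $p$, if the entry is uniform in $B$;
- $p_T$, if the entry is uniform in $T$;
- $e$, if the entry is drawn with probability proportional to $Z^2$.

These distributions include the randomness of the labels, and $p=\sum_Tq_Tp_T$. Let $d$ denote total variation distance. We claim that if Lemma 4(c) holds in all its applications, then
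$$
\sum_Tq_T\,d(p_T,e)\ge\beta^2/4. \tag{5}
$$

*Heavy rows or columns.* Suppose that the heavy rows carry at least a fraction $\varepsilon/8$ of $\sum_BZ^2$. Their fraction of the rows is at most half their fraction of this sum, so $d(p,e)\ge\varepsilon/16$. Convexity gives (5). The same argument applies to columns.

We may therefore assume $\operatorname{mean}_B(Z-Z')^2\le\varepsilon/4$. Write $\Delta_T(W)=\operatorname{mean}_TW-\operatorname{mean}_BW$. The map that replaces $W$ by $\Delta_T(W)$ on each tile $T$ is an orthogonal projection. Since $B$ is not settled, $\sum_Tq_T\Delta_T(Z)^2>\varepsilon$, and the triangle inequality gives
$$
\sum_Tq_T\Delta_T(Z')^2\ge\varepsilon/4=1000\beta. \tag{6}
$$

*From real values to digits.* Every row and column of $Z'$ has mean square at most $2$. A tile that is not large thus contributes at most
$$
2q_T\operatorname{mean}_TZ'^2+2q_T\le6\rho
$$
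to (6), and all such tiles together contribute at most $6\beta$.

For a large tile $T$, put $s_T=1+\operatorname{mean}_TZ'^2$. Write $|\Delta_T(W_w)|=u_{w,T}+v_{w,T}$, where $u_{w,T}=(|\Delta_T(W_w)|-2\beta)_+$ if $a_w\ge\beta$, and $u_{w,T}=0$ otherwise. For every $\lambda>0$, the coefficients $a_w\le\lambda$ sum to at most $4\lambda$. As $u_{w,T}\le1$, this gives
$$
\Big(\sum_wa_wu_{w,T}\Big)^2\le8\sum_wa_w^2u_{w,T}.
$$
By (4) we have $\sum_wa_w^2|\Delta_T(W_w)|\le s_T$. Treating the ranges $a_w<\beta$, $\beta\le a_w\le\lambda$ and $a_w>\lambda$ separately, with $\lambda=\sqrt{s_T/(8\beta)}$, we get
$$
\sum_wa_wv_{w,T}\le4\beta+8\beta\lambda+s_T/\lambda\le10\sqrt{\beta s_T}.
$$
Hence $\Delta_T(Z')^2\le16\sum_wa_w^2u_{w,T}+200\beta s_T$. Since $\sum_Tq_Ts_T\le2$, Equation (6) yields
$$
\sum_{T\text{ large}}q_T\sum_wa_w^2u_{w,T}\ge\frac{1000-6-400}{16}\,\beta\ge37\beta. \tag{7}
$$

*From digits to biclusters.* In the decomposition of $W_w$, Lemma 4 gives $|\Delta_T(G)|\le2\beta$ for large $T$, and $\sum_Tq_T|\Delta_T(H)|\le2\beta\operatorname{mean}_BW_w$. Put $\Delta_{i,T}=\Delta_T(\mathbf 1_{R_i\times C_i})$. Using (4), the left side of (7) is at most
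$$
\frac\beta8\sum_ia_i^2\sum_Tq_T|\Delta_{i,T}|+2\beta .
$$
The double sum is therefore at least $280$. For each $i$ we have $\sum_Tq_T\Delta_{i,T}=0$, so the negative terms supply half of it:
$$
\sum_Tq_T\sum_ia_i^2(-\Delta_{i,T})_+\ge140. \tag{8}
$$

*From biclusters to labels.* Let $\mu_{i,T}$ and $\nu_{i,T}$ be the fractions of the rows and columns of $T$ that lie in $R_i$ and $C_i$. Because $T$ is a product set,
$$
(-\Delta_{i,T})_+=(\mu_i\nu_i-\mu_{i,T}\nu_{i,T})_+\le\nu_i(\mu_i-\mu_{i,T})_++\mu_i(\nu_i-\nu_{i,T})_+ .
$$
The row label equals $i$ with probability $\beta^2a_i^2\nu_i\mu_i/128$ under $p$, and with probability $\beta^2a_i^2\nu_i\mu_{i,T}/128$ under $p_T$. Thus
$$
\sum_ia_i^2\nu_i(\mu_i-\mu_{i,T})_+\le\frac{128}{\beta^2}\,d(p_T,p),
$$
and the same bound holds for the column terms. Now (8) gives $\sum_Tq_Td(p_T,p)\ge\beta^2/2$. Finally, $d(p_T,p)\le d(p_T,e)+d(e,p)$ and $d(e,p)\le\sum_Tq_Td(p_T,e)$. This proves (5).

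*The potential.* Each pair of labels $z$ defines a possibly empty bicluster $B_z$, with
$$
\mathcal V(B_z)\le\mathcal V(B)\sum_{B_z}Z^2/|B|.
$$
The expectations of $\sum_{B_z}Z^2/|B|$ and $|B_z\cap T|/|T|$ are $e(z)$ and $p_T(z)$. The function $(s,t)\mapsto s^bt^{1-b}$ is concave, so
$$
\mathbb E\sum_z\Phi(B_z)\le\mathcal V(B)^b|B|^{1-b}\sum_Tq_T^{1-b}\sum_ze(z)^bp_T(z)^{1-b}. \tag{9}
$$
Since $b\le1/2$, the inequality of arithmetic and geometric means gives
$$
s^bt^{1-b}\le2b\sqrt{st}+(1-2b)t=bs+(1-b)t-b(\sqrt s-\sqrt t)^2 .
$$
By Cauchy–Schwarz, $\sum_z(\sqrt{e(z)}-\sqrt{p_T(z)})^2\ge d(p_T,e)^2$. The innermost sum in (9) is therefore at most $1-b\,d(p_T,e)^2$. In particular, the right side of (9) never exceeds $\Phi(B)$.

When (5) holds, $\sum_Tq_T^{1-b}d(p_T,e)^2\ge\beta^4/16$, while $\sum_Tq_T^{1-b}\le2$. Then (9) is at most $(1-b\beta^4/32)\Phi(B)$. This case has probability at least $1/2$, which proves the lemma. ∎

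Let $\operatorname{refine}(B,\tau,\zeta)$, for $0<\tau,\zeta<1$, apply split to $B$, then to all resulting biclusters, and so on for
$$
t=\lceil\gamma^{-1}\ln(2\tau^{-b}/\zeta)\rceil=O\big(\log(1/\tau)+\log K\cdot\log(2/\zeta)\big)
$$
rounds. It produces a tree tiling of $B$ with $K^{O(t)}$ biclusters.

**Lemma 5.** *Among the biclusters that occur during $\operatorname{refine}(B,\tau,\zeta)$ there is a tiling of $B$ in which every bicluster $Y$ is settled, flat or exceptional. Here flat means $\mathcal V(Y)/|Y|\le\tau\mathcal V(B)/|B|$, and the exceptional biclusters have expected total size at most $\zeta|B|$.*

*Proof.* If $\mathcal V(B)=0$, then $B$ is settled. Otherwise stop each branch at its first settled bicluster. By Lemma 3, the biclusters that remain unsettled after $t$ rounds have expected total potential at most $(1-\gamma)^t\Phi(B)$. Call those that are not flat exceptional. By (2), each of them has $\Phi(Y)\ge|Y|(\tau\mathcal V(B)/|B|)^b$. By the upper bound in (2), their expected total size is at most $2\tau^{-b}(1-\gamma)^t|B|\le\zeta|B|$. ∎

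### 3.3 A coarse tiling

Lemma 5 leaves an additive error, which is too large when the optimal cost is tiny. We therefore first compute a tiling with a weak multiplicative guarantee. In this section ranks are over $\mathbb F_2$, and $\operatorname{dist}$ is the Hamming distance.

**Lemma 6.** *Let $W$ be an $N\times M$ 0–1 matrix at distance $\Delta$ from an unknown matrix $F$ of rank at most $K$. In polynomial time one can find a matrix $Y$ of rank at most $r=16K(\log_2N+1)$ such that, with high probability, $\operatorname{dist}(W,Y)=O(K^2\log(2N))\,\Delta$.*

*Proof.* We first find, in a subspace of dimension at most $s$, a vector within $s+1$ times the least distance to a given target. View the coordinates as linear functionals on the subspace. Repeatedly remove a maximal independent set of the remaining coordinates, ending with an empty set. For each set, compute a vector of the subspace that agrees with the target on it, and keep the best of these vectors.

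If the nearest vector has $k$ errors, one of the first $k+1$ sets contains none. The vector computed for that set agrees with the nearest vector outside the earlier sets. Its distance to the target is thus at most $k(s+1)$.

Now suppose that $n$ rows remain to be approximated, and draw $s=16K$ of them independently and uniformly. Among any $s+1$ rows of $F$, at most $K$ lie outside the span of the others. By symmetry, the expected fraction of remaining rows of $F$ outside the span of the drawn rows of $F$ is at most $1/16$. With probability at least $1/2$, this fraction is at most $1/4$ and the drawn rows contain at most $4s\Delta/n$ errors in total. At most a quarter of the rows contain more than $4\Delta/n$ errors.

In this event, at least half of the remaining rows of $W$ are within distance $4(s+1)\Delta/n$ of the span of the drawn rows of $W$. Fit all remaining rows to this span as above and keep the best $\lceil n/2\rceil$ fits. Their total error is at most $4(s+1)^2\Delta$. Taking the best of $O(\log NM)$ trials achieves this with high probability. Remove the fitted rows and repeat, at most $\log_2N+1$ times. ∎

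**Lemma 7.** *In time $K^{O(\ell^2)}$ times a polynomial, one can compute a tree tiling with $K^{O(\ell^2)}$ biclusters whose $L_2$ cost is, with high probability, at most $\Lambda L_2(\mathcal T)$, where $\Lambda=2^{O(\ell)}$.*

*Proof.* Write $L=L_2(\mathcal T)$, and let $\|\cdot\|$ be the Frobenius norm.

*Thresholds.* Cluster the entries of $X$, as numbers, optimally around at most $K$ values $v_1<v_2<\cdots$. This one-dimensional problem is solved by dynamic programming. Let $X'$ be $X$ rounded to the nearest values, so that $\|X-X'\|^2\le L$.

Let $F$ be the matrix of tile means, and let $F'$ be its rounding. Entrywise, $|F'-F|\le|X'-F|$. Hence $\|X'-F'\|\le2\|X'-F\|\le4\sqrt L$. Put $g_j=v_{j+1}-v_j$, $X_j=\mathbf 1[X'>v_j]$ and $F_j=\mathbf 1[F'>v_j]$. Then
$$
\sum_jg_j^2\operatorname{dist}(X_j,F_j)\le16L .
$$
Each $F_j$ is constant on the tiles, so its rank is at most $K$. Lemma 6 gives matrices $Y_j$ of rank at most $r$ with
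$$
\sum_jg_j^2\big(\operatorname{dist}(X_j,Y_j)+\operatorname{dist}(Y_j,F_j)\big)\le2^{O(\ell)}L. \tag{10}
$$

*Finding a constant bicluster.* Let $B$ be a bicluster and $J$ a set of thresholds. Call a position *bad* if $Y_j\ne F_j$ there for some $j\in J$. Put
$$
\tau=\frac1{20K(r+1)},\qquad \eta=\frac{\tau}{8K^2}.
$$
Suppose that at most $\eta|B|$ positions of $B$ are bad. We show how to find, with high probability, a bicluster of size at least $\delta|B|$ inside $B$ on which all $Y_j$, $j\in J$, are constant, where $\delta=K^{-O(\ell)}$.

Run $\operatorname{refine}(B,\tau/K^2,1/8)$ on the integer matrix $S=\sum_{j\in J}Y_j$. It produces at most $n_1=K^{O(\ell)}$ biclusters. Consider the tiling of Lemma 5. With probability at least $1/2$, its exceptional biclusters cover at most $|B|/4$ positions. Those in which the fraction of bad positions exceeds $\tau/(2K^2)$ also cover at most $|B|/4$ positions.

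On every other bicluster, $S$ has variance at most $\tau$. For a flat one, this follows from $0\le S\le K$. For a settled one, it follows from (1) by comparing $S$ with $\sum_{j\in J}F_j$. Hence $S$ equals an integer nearest to its mean on all but a fraction $4\tau$ of the positions. The thresholds are nested, so at a position that is not bad, $S$ determines the vector $(Y_j)_{j\in J}$.

Consequently, some generated bicluster of size at least $|B|/(2n_1)$ carries one vector $(c_j)_{j\in J}$ on all but a fraction $5\tau$ of its positions. We find such a bicluster by inspection, repeating the run $O(\log NM)$ times if needed.

Keep its rows with at most a fraction $10\tau$ of deviations from $(c_j)$. These are at least half of its rows. For each $j\in J$, choose a basis among the kept rows of $Y_j-c_j$, and delete every column in which a basis row is nonzero. This deletes at most a fraction $10\tau K(r+1)=1/2$ of the columns. On what remains, $Y_j=c_j$ for all $j\in J$. We may thus take $\delta=1/(8n_1)$.

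*Levels.* Choose $(x_0,y_0)\in B$, and let $\iota(B,J)$ be the sum over $j\in J$ of the ranks on $B$ of
$$
Y_j(x,y)-Y_j(x_0,y)-Y_j(x,y_0)+Y_j(x_0,y_0). \tag{11}
$$
Each term is the rank of the bilinear form $Y_j$ on vectors with coordinate sum zero, so it does not depend on $(x_0,y_0)$. If $\iota\ge1$, the *level* of $(B,J)$ is $3+\lfloor\log_2\iota\rfloor$. If $\iota=0$, the level is $0$ when all $Y_j$, $j\in J$, are constant on $B$; otherwise it is $1$ when each has identical rows, and $2$ in the remaining case. The level is $O(\ell)$, and it cannot increase when $B$ or $J$ shrinks.

Suppose that the level is positive and all $Y_j$, $j\in J$, are constant on $R\times C\subseteq B$. Then one of the two strips of $B$, formed by the rows $R$ or by the columns $C$, has a lower level.

- At level at least $3$, take $(x_0,y_0)\in R\times C$. Each matrix (11) vanishes on $R\times C$, so its rank is at least the sum of its ranks on the two strips. Thus one strip has at most half the value of $\iota$.
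- At level $2$, each $Y_j$ is the sum of a function of $x$ and a function of $y$. Its rows in $R$ are therefore identical.
- At level $1$, the strip of the columns $C$ is constant.

*Recursion.* Start with the whole matrix and all thresholds. At level $0$, output $B$. Otherwise search for a constant bicluster of size at least $\delta|B|$. If one is found, split off a strip of lower level and continue on both parts. If none is found, drop from $J$ a threshold with the smallest $g_j$ and continue on $B$.

Each strip takes at least a fraction $\delta$ of the current bicluster. So at most $n_2=1+\delta^{-1}\ln(NM)$ strips are split off before the remainder reaches level $0$. By induction on the level, there are at most $(n_2+1)^{O(\ell)}=K^{O(\ell^2)}$ output biclusters.

*Cost.* With high probability, a threshold $j$ is dropped at $B$ only when more than $\eta|B|$ positions are bad. Since $g_j$ is smallest in $J$, this implies
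$$
g_j^2|B|\le\eta^{-1}\sum_ig_i^2\operatorname{dist}(Y_i|_B,F_i|_B).
$$
For each $j$, the biclusters at which it is dropped are disjoint.

On an output bicluster, let $c_j$ be the value of $Y_j$ if $j\in J$, and $0$ otherwise. Approximate $X'=v_1+\sum_jg_jX_j$ by the constant $v_1+\sum_jg_jc_j$. By Cauchy–Schwarz, the total cost for $X$ is at most
$$
2\|X-X'\|^2+2K\Big(\sum_jg_j^2\operatorname{dist}(X_j,Y_j)+\frac K\eta\sum_jg_j^2\operatorname{dist}(Y_j,F_j)\Big).
$$
By (10), this is at most $2^{O(\ell)}L$. ∎

### 3.4 $L_2$-norm and real valued matrix

Write $L=L_2(\mathcal T)$, and condition on the success of Lemma 7. Choose $\xi=2^{-O(\ell)}$ small enough that
$$
400Km^2\Lambda\xi\le\varepsilon^2,\qquad\text{where } m=\lceil\log_2(NM/\xi)\rceil+1 .
$$

For a bicluster $B$ of the coarse tiling, let $c$ be an entry of $B$ nearest to its mean. Then $E_B=\sum_B(X-c)^2\le2\mathcal V(B)$. The *error* of a row is its contribution to $E_B$. Put the rows with error at most $\xi E_B/N$ in a first group. Group the other rows so that errors within a group differ by a factor of at most $2$. This needs at most $m$ groups in all. Do the same for the columns, with $M$ in place of $N$. We call the resulting biclusters *cells*, and run $\operatorname{refine}(Q,\xi,\xi^3)$ on every cell $Q$.

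This completes the algorithm. The refinement has $O(\ell\log K)$ rounds, so the output has $K^{O(\ell^2)}$ biclusters. The running time is at most $K^{C\ell^2}$ times a polynomial, for a constant $C$. If $K^{C\ell^2}\ge NM$, we instead return the tree tiling into single entries, which has cost zero. The running time is therefore always polynomial.

The output refines the tilings of the cells given by Lemma 5, so it suffices to bound their cost. Call the intersection of a cell and a tile a *piece*. Let $\overline X$ be $X$ averaged over each piece, so that $\sum(X-\overline X)^2\le L$. Let $U$ be the union of the exceptional biclusters. We claim that, with probability at least $0.99$,
$$
\sum_U(\overline X-c)^2\le\varepsilon^2L, \tag{12}
$$
where $c$ refers to the coarse bicluster containing each position.

Fix a coarse bicluster $B$. It contains at most $Km^2$ pieces. Those pieces $P$ with $\sum_P(\overline X-c)^2\le\xi E_B$ contribute at most $Km^2\xi E_B$ in total.

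The rows of any other piece $P$, lying in a cell $Q$, have total error above $\xi E_B$. They are therefore not in the first group. The rows of their group have total error at most $E_B$ and errors within a factor of $2$, so $P$ contains at least a fraction $\xi/2$ of them. The same holds for columns. Hence $|P|\ge\xi^2|Q|/4$, and on $P$
$$
(\overline X-c)^2\le\frac{E_B}{|P|}\le\frac{4E_B}{\xi^2|Q|}.
$$
Since $\mathbb E|U\cap Q|\le\xi^3|Q|$, these pieces contribute at most $4m^2\xi E_B$ in expectation. Summing over $B$, the expectation of the left side of (12) is at most $4Km^2\xi\Lambda L$. Markov's inequality proves the claim.

We now add up the three types of biclusters $Y$.

- If $Y$ is settled, (1) gives $\mathcal V(Y)\le(1-\varepsilon)^{-1}\sum_Y(X-\overline X)^2$.
- The flat biclusters cost at most $\xi\Lambda L\le\varepsilon L$ in total.
- If $Y$ is exceptional, then
$$
\mathcal V(Y)\le\sum_Y(X-c)^2\le(1+\varepsilon)\sum_Y(X-\overline X)^2+(1+1/\varepsilon)\sum_Y(\overline X-c)^2 .
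$$

By (12), the total is at most $(1+5\varepsilon)L$. Taking $\mathcal T$ optimal and rescaling $\varepsilon$ proves Theorem 1 for $L_2$-norm.

### 3.5 $L_1$-norm and 0–1 valued matrix

We use the same algorithm, and let $\mathcal T$ be optimal for $L_1$-norm. For 0–1 entries, $\mathcal V_2\le\mathcal V_1\le2\mathcal V_2$. Thus the quantity $L$ of Section 3.4 is at most $L_1^*$, and the flat biclusters cost at most $2\varepsilon L_1^*$.

Let $\widehat X$ be $\overline X$ rounded to $\{0,1\}$. It is a median on every piece, so $\sum|X-\widehat X|\le L_1^*$. Since $c\in\{0,1\}$, we have $|\overline X-c|\ge1/2$ wherever $\widehat X\ne c$. An exceptional bicluster therefore satisfies
$$
\mathcal V_1(Y)\le\sum_Y|X-\widehat X|+4\sum_Y(\overline X-c)^2 .
$$

Consider a settled bicluster $Y$. By symmetry, suppose that its mean $\theta$ is at most $1/2$, so that $\mathcal V_1(Y)=\theta|Y|$. Let $\theta_T$ be the mean on $Y\cap T$. The intersections with $\theta_T>1/2$ have total size at most $2\mathcal V_1(Y)$. Cauchy–Schwarz and (1) give
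$$
\begin{aligned}
\mathcal V_1(Y)-\sum_T\mathcal V_1(Y\cap T)
&=\sum_{\theta_T>1/2}|Y\cap T|(2\theta_T-1)
\le2\sum_{\theta_T>1/2}|Y\cap T|(\theta_T-\theta)\\
&\le2\sqrt{2\mathcal V_1(Y)}\sqrt{\varepsilon\mathcal V_2(Y)}
\le\sqrt{8\varepsilon}\,\mathcal V_1(Y).
\end{aligned}
$$
Also $\sum_T\mathcal V_1(Y\cap T)\le\sum_Y|X-\widehat X|$. For $\varepsilon<1/8$, Equation (12) now bounds the total cost by
$$
\Big(\frac1{1-\sqrt{8\varepsilon}}+2\varepsilon+4\varepsilon^2\Big)L_1^* .
$$
Rescaling $\varepsilon$ completes the proof of Theorem 1. ∎

### 3.6 Matrices of cost zero

A tree tiling of a 0–1 matrix with $n$ constant biclusters is a protocol with $n$ leaves, in which a split of the rows or columns is a bit sent by the corresponding player. The standard balancing procedure converts it in polynomial time into a protocol with $O(\log n)$ bits [21, Chapter 2].

*Proof of Corollary 2.* Delete repeated rows and columns, which changes neither $\chi=\chi(X)$ nor $D(X)$. A row is determined by the set of tiles that it meets in a tiling of cost zero, and so is a column. Hence $N,M\le2^\chi$.

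Run the algorithm of Theorem 1 with $\varepsilon=1/2$ for every $K=2,\dots,NM$. Among the outputs of cost zero and the tiling into single entries, keep the smallest. For $K=\chi$ we have $L_1^*=0$ and $\ell=O(\log\chi)$. With probability at least $2/3$, this run returns $2^{O(\log^3\chi)}$ constant biclusters. Balancing gives the required protocol. ∎

In the other direction, Ambainis, Kokainis and Kothari [22] constructed a family of 0–1 matrices with $D\ge(\log\chi)^{2-o(1)}$. For these matrices and $K=\chi$, the optimal cost is zero. Any tree tiling with a finite approximation ratio therefore has at least $2^{(\log K)^{2-o(1)}}$ biclusters. After repeated rows and columns are deleted, Theorem 1 gives $2^{O(\log^3K)}$ on the same matrices.

## 4 Conclusions

Clustering rows and columns separately remains useful far beyond checkerboards when it is applied recursively. After a coarse initial tiling, it brings the cost within $1+\varepsilon$ of the best tiling with $K$ biclusters, under $L_2$-norm for real valued matrices and under $L_1$-norm for 0–1 valued matrices. The price is a number of biclusters that is quasi-polynomial in $K\log NM$. The constants in our exponents are large, so the result is a theoretical guarantee rather than a practical method.

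We have not removed the dependence on $\log NM$ when the optimal cost is positive. It also remains open whether a protocol with $O(\log^2\chi)$ bits, which always exists, can be found in polynomial time.
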